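# Polynomial-Time Sampling of the Bayesian Spanning Forest with a Dirichlet Process Prior and a Given Symmetric Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian spanning forest clusters data by joining the points of each cluster with a latent tree. It is normally fitted under a prior chosen to make the posterior a weighted random spanning tree. The Dirichlet process prior destroys this structure, and has been set aside for computational reasons. We prove that its posterior is nevertheless tractable. Given a positive symmetric leaf density and a positive root density, a simple Gibbs sampler has relaxation time at most $3n^5$ on every data set of size $n$, whatever the dimension, the separation or the number of clusters. The marginal likelihood can be approximated in randomized polynomial time. The posterior on the number of clusters is always unimodal, with variance at most its mean. Polynomial-time sampling extends to product partition priors that satisfy a fourth-order difference condition, including Gibbs-type priors with index sufficiently close to zero. Some condition on the prior is needed. If the input is an arbitrary array of positive edge and root weights and NP $\neq$ RP, there is no polynomial-time sampler under a Pitman–Yor prior with discount above $1/2$, or under the sequential forest process with a uniformly random arrival order.

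## 1 Introduction

Bayesian clustering describes the uncertainty about a partition of data $y_1,\ldots,y_n$ through a posterior distribution. The standard prior on the partition comes from the Dirichlet process, and the posterior is explored by Gibbs or split–merge samplers (Neal, 2000; Jain and Neal, 2004). The reported uncertainty can be trusted only if the sampler has mixed. For mixture models this cannot be guaranteed in general. Tosh and Dasgupta (2014) gave data sets on which the Gibbs sampler for a Gaussian mixture is exponentially slow, and Tosh and Dasgupta (2019) proved hardness results for approximate posterior sampling.

The Bayesian spanning forest of Duan and Roy (2024) replaces each mixture component by a tree, along which every point is generated from a neighbor. Under a particular prior, and given the kernel, the posterior is a weighted random spanning tree and can be sampled exactly. Later work has developed faster tree samplers (Tam, Dunson and Duan, 2025) and consistency theory under this prior (Zheng, Duan and Roy, 2024).

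On the other hand, this prior is very lopsided. With its hyperparameter fixed, it separates two given points with probability only $O(n^{-1/2})$, as follows from Theorem 1 of Avena et al. (2019). It therefore expects nearly all the data to form one cluster. Under a Dirichlet process with concentration $\alpha$, the same probability is $\alpha/(1+\alpha)$ for every $n$. Duan and Roy wrote down the Dirichlet process version of their model, but did not pursue it because of the computation. This leaves open whether the tractability of the forest model survives a standard choice of prior.

Existing results on random forests stop short of this question. The theory of log-concave polynomials (Anari et al., 2024) does not apply to the Dirichlet process posterior directly; see Remark 3. The closest result is due to Charikar et al. (2022, Theorem 19), who studied forests with $K$ components of sizes $n_k$, weighted by $\prod_k n_k^{c}$. They proved polynomial mixing for $0\le c\le1$, whereas their bound for $c>1$ is exponential in $K$. For a flat root density, the usual forest prior has $c=1$, and the Dirichlet process behaves like $c=3/2$.

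In this article, we show that a plain Gibbs sampler for the Dirichlet process forest mixes in polynomial time on every data set, given the kernel. The main step is a structure theorem. If the prior weight of a cluster, as a function of its size, has four alternating differences, then the generating polynomial of the edges *missing* from the forest is Lorentzian. This also gives a polynomial-time sampler for the distribution of Charikar et al. for all $1\le c\le2$ and all $K$.

To pass from the structure theorem to mixing, we use the signed transport construction that OpenAI (2026) introduced for counting common bases of two matroids; see also Chen and Liu (2026) on that problem. That construction is not ours. The algorithms of those papers run on enlarged state spaces with learned weights, while our analysis applies to the Gibbs sampler on the posterior itself.

Lastly, we show that the prior matters. For general edge and root weights, several nearby priors make approximate sampling NP-hard. In a natural one-parameter family, the usual forest prior lies exactly on the boundary between tractable and hard.

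## 2 Method

### 2.1 Background on the Bayesian Spanning Forest

Let $n\ge2$, and let $\mathcal T$ be a spanning tree of the complete graph on $\{0,1,\ldots,n\}$. Deleting the auxiliary node $0$ leaves $K$ trees. Their node sets are the clusters, of sizes $n_1,\ldots,n_K$, and the neighbors of $0$ are the roots. For a symmetric leaf density $f$ and a root density $r$, set $A_{i,j}=f(y_i\mid y_j)$ and $A_{0,i}=r(y_i)$. The likelihood is

$$A(\mathcal T)=\prod_{(i,j)\in\mathcal T}A_{i,j}.$$

We treat $f$ and $r$ as given, including any scale parameters. Our only assumption on the data is that all the weights $A_{i,j}$ are positive.

### 2.2 Product Partition Priors

Give the partition a probability $V_{n,K}\prod_k c(n_k)$. Following Duan and Roy (2024, Section 2.3), choose uniformly among the $n_k^{n_k-1}$ rooted trees on each cluster. Since $\sum_k(n_k-1)=n-K$, any geometric factor in the cluster size can be moved into the weight for $K$. The posterior can therefore be written as

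$$\Pi(\mathcal T\mid y)\ \propto\ v_K\,A(\mathcal T)\prod_{k=1}^K b(n_k),\qquad b(1)=1. \tag{1}$$

We call $b$ the *size weight*, and set $b(0)=0$. There are three main examples.

**Power priors.** Take $b(j)=j^\beta$ and $v_K=\lambda^K$ with $\lambda>0$. The usual forest prior is $\beta=0$.

**Dirichlet process.** Here $c(j)=\Gamma(j)$ and $V_{n,K}\propto\alpha^K$, which gives

$$b(j)=\frac{j!\,e^{j-1}}{j^{\,j}}\le\sqrt j,\qquad v_K=(e\alpha)^K. \tag{2}$$

**Gibbs-type priors** (Gnedin and Pitman, 2006). For an index $d<1$, we have $c(j)=\Gamma(j-d)/\Gamma(1-d)$, so that

$$b_d(j)=\frac{\Gamma(j-d)}{\Gamma(1-d)}\,e^{j-1}j^{1-j}\ \sim\ \kappa_d\,j^{1/2-d},\qquad v_K=e^KV_{n,K}, \tag{3}$$

for a constant $\kappa_d>0$. Positive $d$ includes the Pitman–Yor process with discount $d$. Negative $d$ gives mixtures of finite mixtures (Miller and Harrison, 2018).

Write $\Delta b(j)=b(j+1)-b(j)$. We call a size weight **regular** if

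$$\Delta b\ge0,\qquad \Delta^2b\le0,\qquad \Delta^3b\ge0,\qquad \Delta^4b\le0 \tag{4}$$

wherever these differences involve only $b(0),\ldots,b(n)$. A regular weight is subadditive, and $1\le b(j)\le j$ for $1\le j\le n$. For a given prior and sample size, (4) consists of fewer than $4n$ inequalities that can be checked directly.

**Proposition 1.** *The following size weights are regular for every $n$: the powers $j^\beta$ with $0\le\beta\le1$; the Dirichlet process weight (2); and $b_d$ for $|d|\le d_0$, where $d_0>0$ is an absolute constant.*

**Remark 1.** Duan and Roy also define a sequential *forest process*. The $i$th arrival attaches to node $0$ with probability $\alpha/(i-1+\alpha)$, and to each earlier arrival with probability $1/(i-1+\alpha)$. If the arrival order is uniformly random, the hook length formula for trees gives

$$\Pi(\mathcal T)=\frac{\alpha^K\,\Gamma(\alpha)}{\Gamma(\alpha+n)}\prod_{i=1}^n\frac1{s_i}, \tag{5}$$

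where $s_i$ counts node $i$ and its descendants. The priors (2) and (5) give the same law to the partition, but different laws to the trees within clusters. Theorem 4 shows that this difference affects the computational complexity.

## 3 Posterior Computation

Suppose $v_K=\lambda^K$, as for the Dirichlet process. The sampler forgets one edge and redraws it from its full conditional distribution.

**Algorithm 1** (Gibbs sampler for $\mathcal T$). Start from a tree that maximizes $\lambda^KA(\mathcal T)$. This is a maximum weight spanning tree, with each root edge multiplied by $\lambda$. Then repeat the following steps.

1. Delete one of the $n$ edges of $\mathcal T$, chosen uniformly. Let $I$ be the set of nodes now cut off from $0$, and let $a=|I|$.
2. Add one edge $(i,j)$ with $i\in I$ and $j\notin I$, with probability proportional to
$$\lambda A_{0,i}\,b(a)\quad\text{if }j=0,\qquad\qquad A_{i,j}\,\frac{b(n_{(j)}+a)}{b(n_{(j)})}\quad\text{if }j\ne0.$$
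Here $n_{(j)}$ is the size of the cluster of $j$ after step 1.

An iteration takes $O(n^2)$ arithmetic operations. It can split a cluster, merge two clusters, or move a whole branch.

**Remark 2.** Algorithm 1 is the usual basis-exchange walk applied to (1). It is similar to the link updates of Blei and Frazier (2011), except that the detached branch may be reattached at any of its nodes.

## 4 Theoretical Properties

### 4.1 Mixing on Every Data Set

The relaxation time of a reversible Markov chain is the reciprocal of its spectral gap.

**Theorem 1.** *Let $b$ be regular and $v_K=\lambda^K$. For all positive symmetric weights $A$ and all $\lambda>0$, Algorithm 1 has relaxation time at most $3\,b(n)^2n^4$. Its state is within total variation distance $\epsilon$ of the posterior after*

$$3\,b(n)^2n^4\,\{n\log(n+1)+\log(1/\epsilon)\}$$

*or more iterations. In particular, under the Dirichlet process prior with any concentration, the relaxation time is at most $3n^5$.*

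The bound does not depend on the data. It holds under any misspecification, and for clusters that overlap or are arbitrarily far apart.

### 4.2 Log-concavity and the Number of Clusters

A homogeneous multi-affine polynomial with nonnegative coefficients is *Lorentzian* if two conditions hold (Brändén and Huh, 2020, Theorem 2.25). Its support must be the set of bases of a matroid. Every quadratic obtained from it by partial differentiation must have a Hessian with at most one positive eigenvalue.

Let $E$ be the set of pairs in $\{1,\ldots,n\}$, and let $R$ be any finite set of extra elements. For $S\subseteq E\cup R$, define

$$\mu(S)=\prod_{V}b(|V|)\quad\text{if }S\cap E\text{ is acyclic},\qquad\mu(S)=0\quad\text{otherwise},$$

where $V$ runs over the components of the graph $(\{1,\ldots,n\},S\cap E)$. When $R$ is the set of root edges, $\mu(\mathcal T)=\prod_kb(n_k)$.

**Theorem 2.** *If $b$ is regular, then for every $0\le k\le n-1+|R|$ the following polynomial is Lorentzian:*

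$$\mu^*(\bar x)=\sum_{|S|=k}\mu(S)\prod_{t\in(E\cup R)\setminus S}\bar x_t .$$

**Remark 3.** The generating polynomial of the Dirichlet process posterior itself is never Lorentzian when $n\ge4$. Differentiate it in the root edges of nodes $3,\ldots,n$, and keep only the four edges between $\{1,2\}$ and $\{3,4\}$. Up to diagonal scaling, the Hessian has zero diagonal blocks and off-diagonal block
$$\begin{pmatrix}b(3)&b(2)^2\\ b(2)^2&b(3)\end{pmatrix}.$$
This block is nonsingular under (2), so the Hessian has two positive eigenvalues.

Let $Z_K$ be the sum of $A(\mathcal T)\prod_kb(n_k)$ over trees with $K$ clusters. The marginal likelihood is $\sum_Kv_KZ_K$ divided by the normalizing constant of the prior.

**Theorem 3.** *Let $b$ be regular, and let the weights $A$ be positive and symmetric.*

*(i) The sequence $K!\,Z_K$, $1\le K\le n$, is log-concave. Hence if $v_K=\lambda^K$, the posterior of $K$ is unimodal and $\mathrm{Var}(K\mid y)\le\mathbb E(K\mid y)$.*

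*(ii) There is a randomized algorithm, using a number of arithmetic operations polynomial in $n$ and $1/\epsilon$, that estimates all the $Z_K$ within relative error $\epsilon$ with probability at least $1-\epsilon$. For any given $v_1,\ldots,v_n\ge0$, not all zero, it also samples from (1) within total variation distance $\epsilon$.*

**Remark 4.** Part (ii) allows any prior on $K$, and so covers all Gibbs-type priors with $|d|\le d_0$. Since it gives Bayes factors between kernels, it also covers an unknown bandwidth with a prior on a grid of polynomial size. For the distribution of Charikar et al. (2022) on a connected graph with $1\le c\le 2$, take $r\equiv1$ and $b(j)=j^{c-1}$, and give the non-edges negligibly small weights.

### 4.3 Priors with an Intractable Posterior

Now let the input be an arbitrary array of positive rational weights $A_{i,j}$, $0\le i<j\le n$. In cases (a) and (b) below, $b$ is a fixed function that is positive on the positive integers. The weights $v_K$ may depend on $n$, with $|\log v_K|$ bounded by a polynomial in $n$.

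**Theorem 4.** *Unless NP $=$ RP, no randomized polynomial-time algorithm samples the posterior partition within total variation distance $1/4$ on all such inputs, in any of the following cases:*

*(a) the posterior is (1), and $b(j)/j^\beta$ has a finite positive limit for some $\beta<0$;*

*(b) the same holds for some $\beta\ge\beta_1$, where $\beta_1$ is an absolute constant;*

*(c) the prior is the sequential forest process (5).*

By (3), case (a) includes every Pitman–Yor prior with discount $d>1/2$. For the power priors, Theorems 1 and 4 give a sharp transition at the usual choice $\beta=0$. Sampling is polynomial for $0\le\beta\le1$, and hard for every $\beta<0$.

## 5 Discussion

Given the kernel, the forest model remains tractable on every data set under a Dirichlet process prior. Several questions remain. First, the exponent in Theorem 1 is large, and we have no matching lower bound. Second, we have not computed $d_0$ or $\beta_1$, and we leave the intermediate Gibbs-type priors unclassified. Third, our results condition on the $n$ local scale parameters used by Duan and Roy, and do not bound the mixing time of a sampler that also updates them. Lastly, Theorem 4 uses freely chosen edge and root weights, so it does not rule out efficient algorithms for particular kernels.

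## S1 Proof of Theorems

We write $S+t$ and $S-t$ for adding and removing one element. We use three facts from Brändén and Huh (2020) about Lorentzian polynomials, which need not be multi-affine.

- **(L1)** The class is closed under limits, products, nonnegative linear substitutions, derivatives in nonnegative directions, and taking the multi-affine part. Every member is a limit of members with all coefficients positive. The Hessian of a quadratic member has at most one positive eigenvalue. (Definition 2.1, Theorem 2.10, Corollaries 2.11, 2.32 and 3.5.)
- **(L2)** The polynomial $\det(\sum_tx_tL_t)$ is Lorentzian when the $L_t$ are positive semidefinite (Section 2.1). By the matrix-tree theorem, this includes every weighted spanning tree polynomial.
- **(L3)** If $\sum_Ka_Kz^Ks^{n-K}$ is Lorentzian, then $a_K/\binom nK$ is log-concave (Example 2.3).

### S1.1 Proof of Proposition 1

Suppose $b(x)=a_0+a_1x+\int_0^\infty(1-e^{-sx})\varrho(ds)$ for $x>0$, with $a_0,a_1\ge0$ and $\varrho$ a nonnegative measure. With $b(0)=0$, for $q\ge1$ we have

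$$(-1)^{q-1}\Delta^qb(j)=a_01(j=0)+a_11(q=1)+\int_0^\infty e^{-sj}(1-e^{-s})^q\varrho(ds).$$

So (4) holds, and it holds strictly if $\varrho\ne0$. The powers $x^\beta$ with $0\le\beta\le1$ have this form.

For (2), let $\ell(s)$ be the length of the interval $\{t>0:t-1-\log t\le s\}$. Since $t-1-\log t$ is convex, $\ell$ is concave, and $\ell'$ decreases from $\infty$ to $1$. Rescaling the gamma integral gives

$$\frac{\Gamma(x+1)e^x}{x^x}=x\int_0^\infty e^{-x(t-1-\log t)}dt=x\int_0^\infty e^{-xs}\ell'(s)\,ds=1+\int_0^\infty(1-e^{-xs})\,\{-d\ell'(s)\}.$$

Hence (2), which equals $b_0$, satisfies (4) strictly.

Stirling's formula gives $b_d(z)=\kappa_dz^\beta\{1+O(1/|z|)\}$ with $\beta=1/2-d$, uniformly for $\mathrm{Re}\,z\ge1$ and $|d|\le1/4$. By Cauchy's estimates, for $q\le4$,

$$b_d^{(q)}(x)=\kappa_dx^{\beta-q}\{\beta(\beta-1)\cdots(\beta-q+1)+O(1/x)\}.$$

As $1/4\le\beta\le3/4$, condition (4) holds at all $j\ge j_0$, for some $j_0$ independent of $d$. The finitely many inequalities with $j<j_0$ are strict at $d=0$, so they persist for small $|d|$. $\square$

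### S1.2 Proof of Theorem 2

The sets with $\mu(S)>0$ are the independent sets of the direct sum of a graphic matroid and a free matroid. The support of $\mu^*$ is thus the set of bases of the dual of its truncation to rank $k$.

Each nonzero quadratic derivative of $\mu^*$ corresponds to a set $Y$ of size $k+2$. Its Hessian is supported on $Y$, has zero diagonal, and has entries $H(s,t)=\mu(Y-s-t)$ for $s\ne t$. We must show that $H$ has at most one positive eigenvalue. We distinguish cases by the dimension of the cycle space of $Y\cap E$.

**1. Two or more independent cycles.** With three or more, $H=0$. With exactly two, $Y-s-t$ is acyclic precisely when $\{s,t\}$ is a basis of the rank-two dual matroid on $Y$. It then has the same components as $Y$. Apart from zero rows, $H$ is therefore a positive multiple of the adjacency matrix of a complete multipartite graph. That matrix is the all-ones matrix $J$ minus a positive semidefinite matrix.

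**2. One cycle.** Let the cycle $\mathcal C$ lie in a component with $M$ nodes. If $s,t\notin\mathcal C$, then $H(s,t)=0$. If $s\in\mathcal C$ and $t\notin\mathcal C$, then $H(s,t)$ does not depend on $s$. Hence, on the hyperplane $\sum_{s\in\mathcal C}u_s=0$, only pairs of cycle edges contribute to $u^\top Hu$.

Place the cycle edges at positions $z_s\in\mathbb Z_M$, so that the gap between consecutive edges is the number of nodes they cut off together. For $s,t\in\mathcal C$, the entry $H(s,t)$ is then a fixed positive multiple of $\psi(z_s-z_t)$, where $\psi(j)=b(j)b(M-j)$ for $0\le j\le M$.

The sequence $\psi$ is a product of two nonnegative concave sequences, one nondecreasing and one nonincreasing. It is therefore concave. It is also symmetric and vanishes at $0$ and $M$. So it is a nonnegative combination of the sequences $\min(j,M-j,L)$ with integers $1\le L\le M/2$.

If $I$ is an arc of $L$ points in $\mathbb Z_M$, then $2\min(j,M-j,L)=\|1_I-1_{I+j}\|_2^2$. Thus $\psi(z_s-z_t)$ is a matrix of squared Euclidean distances. It follows that $u^\top Hu\le0$ on the hyperplane, as required.

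**3. No cycle: reduction to one tree.** Put $\rho_s=\mu(Y-s)/\mu(Y)>0$, and define $C$ by

$$H(s,t)=\mu(Y)\,\rho_s\rho_t\,\{1-C(s,t)\}.$$

Since $H$ is congruent to $J-C$, it suffices to show that $C$ is positive semidefinite. The matrix $C$ is block diagonal, with a block $(1)$ for each element of $Y\cap R$ and a block for each tree of $Y\cap E$.

Consider a tree with $M$ nodes. Deleting two edges $s\ne t$ leaves a middle piece and two outer pieces, of sizes $a$ and $c$. For $s=t$, let the outer pieces be the two sides of $s$. In both cases, because $b(0)=0$,

$$C(s,t)=\Psi(a,c):=1-\frac{b(M)\,b(M-a-c)}{b(M-a)\,b(M-c)}.$$

**4. Write $\Psi$ as a sum of products.** Call $g:\{1,\ldots,M-1\}\to[0,\infty)$ *star-shaped* if $g(a)/a$ is nondecreasing. We claim that on $\{a,c\ge1,\ a+c\le M\}$, the function $\Psi$ is a finite sum of products $g(a)\tilde g(c)$ of star-shaped functions.

Let $\xi(a)=b(M)-b(M-a)$, and let $\vartheta(l)=-\Delta^2b(M-l)$ for $2\le l\le M$. Direct expansion gives

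$$\Psi(a,c)=\frac{\xi(a)\xi(c)+b(M)P(a,c)}{b(M-a)\,b(M-c)},$$

where

$$P(a,c)=b(M-a)+b(M-c)-b(M)-b(M-a-c)=\sum_{i=1}^a\sum_{j=1}^c\vartheta(i+j).$$

By (4), $\xi$ is nonnegative and convex with $\xi(0)=0$, so it is star-shaped. Also by (4), $\vartheta$ is nonnegative, nondecreasing and convex. Hence the following numbers are nonnegative:

$$\omega_{1,1}=\vartheta(2),\qquad\omega_{i,1}=\omega_{1,i}=\vartheta(i+1)-\vartheta(i)\quad(i\ge2),$$
$$\omega_{i,j}=\vartheta(i+j)-2\vartheta(i+j-1)+\vartheta(i+j-2)\quad(i,j\ge2).$$

They satisfy $\vartheta(a+c)=\sum_{i\le a,\,j\le c}\omega_{i,j}$. Summing once more,

$$P(a,c)=\sum_{i+j\le M}\omega_{i,j}\,(a-i+1)_+\,(c-j+1)_+ .$$

Each function $(a-i+1)_+$ is star-shaped. Multiplication by the positive nondecreasing function $1/b(M-a)$ preserves this property, which proves the claim.

**5. Write each product as a sum over paths.** Take distinct nodes $u,u'$ of the tree, and root the tree at $u'$. Let $a_u$ be the size of the subtree at $u$. For a star-shaped $g$, set

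$$w_g(u\mid u')=g(a_u)-\sum_{u''\text{ child of }u}g(a_{u''}).$$

This is nonnegative, because $g(a_{u''})\le a_{u''}\,g(a_u)/a_u$ and the $a_{u''}$ add up to $a_u-1$. Suppose $I$ is one side of an edge and $u'\notin I$. For $u\in I$, the value $w_g(u\mid u')$ does not depend on $u'$, and its sum over $u\in I$ telescopes to $g(|I|)$.

Let $\chi_{u,u'}$ be the indicator vector of the edges on the path from $u$ to $u'$. This path contains both $s$ and $t$ exactly when it has one endpoint in each outer piece. Summing over ordered pairs,

$$\sum_{u\ne u'}w_g(u\mid u')\,w_{\tilde g}(u'\mid u)\,\chi_{u,u'}(s)\,\chi_{u,u'}(t)=g(a)\tilde g(c)+g(c)\tilde g(a).$$

Add this identity over the products in Step 4. Since $\Psi$ is symmetric, the right side becomes $2C(s,t)$. The block of $C$ is thus a nonnegative combination of the matrices $\chi_{u,u'}\chi_{u,u'}^\top$, and is positive semidefinite. $\square$

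### S1.3 A Transport Inequality

The next lemma is a version of the transport lemma of OpenAI (2026, Section 4), and the recursion in its proof is theirs. We include a proof because we need a different form of the bound, and must allow zero coefficients. The pairing of variables goes back to Anari, Oveis Gharan and Vinzant (2021).

Let $\Omega$ be a finite set. Let $G$ be a multi-affine Lorentzian polynomial of degree $|\Omega|$ in the variables $x_t,\bar x_t$, $t\in\Omega$. Write $G(B)$ for the coefficient of the monomial with variable set $B$. Fix $e\in\Omega$. For $X\subseteq\Omega-e$, let

$$B_X=\{x_t:t\in X\}\cup\{\bar x_t:t\notin X,\ t\ne e\},$$

and define

$$p_1=\sum_XG(B_X+x_e),\qquad p_0=\sum_XG(B_X+\bar x_e),\qquad D_t=\sum_{X\not\ni t}G(B_X-\bar x_t+x_e+\bar x_e).$$

**Lemma 1.** *If $p_0p_1>0$, then for every real function $g$ on the subsets of $\Omega-e$,*

$$\left|\sum_Xg(X)\left\{\frac{G(B_X+x_e)}{p_1}-\frac{G(B_X+\bar x_e)}{p_0}\right\}\right|\le\sum_{t\ne e}\left[\frac{D_t}{p_0p_1}\sum_{X\not\ni t}G(B_X+x_t)\{g(X+t)-g(X)\}^2\right]^{1/2}.$$

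**Proof.** By (L1) and continuity, we may assume that all multi-affine coefficients of degree $|\Omega|$ are positive. Number the pairs of variables $0,1,\ldots,|\Omega|-1$, with $e=0$.

A *history* of length $j$ is a set $B$ containing one variable from each of the pairs $1,\ldots,j$. Let $W_B$ be the remaining $j+2$ variables of the pairs $0,\ldots,j$. For a set $F$ of variables, let $[F]_j$ be the sum of $G(F\cup F')$ over all $F'$ consisting of one variable from each pair after $j$. Let $[F]_j^t$ be the same sum with pair $t$ skipped.

**1. Recursion.** We construct vectors $u_B$ on $W_B$ such that

$$\sum_{i\in W_B}u_B(i)\,[B+i]_j=0. \tag{6}$$

Start with $u_\emptyset(x_0)=1/p_1$ and $u_\emptyset(\bar x_0)=-1/p_0$. For $B$ of length $t-1$, put

$$c_B=[B+x_t+\bar x_t]_t,\qquad\eta_B=c_B^{-1}\sum_{i\in W_B}u_B(i)\,[B+x_t+i]_t .$$

Both extensions of $B$ keep the values of $u_B$. They receive the new values $u_{B+x_t}(\bar x_t)=-\eta_B$ and $u_{B+\bar x_t}(x_t)=\eta_B$. Since $[B+i]_{t-1}=[B+x_t+i]_t+[B+\bar x_t+i]_t$, both satisfy (6).

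**2. Bound the $\eta_B$.** For $B$ of length $j<t$, define

$$q_t(B)=\sum_{i\ne i'}u_B(i)\,u_B(i')\,[B+i+i']_j^t,$$

where the sum is over ordered pairs in $W_B$. If $s=j+1<t$, then $q_t(B+x_s)+q_t(B+\bar x_s)=q_t(B)$, because the terms involving the new variable are equal and opposite. So the sum of $q_t(B)$ over histories of length $t-1$ equals $q_t(\emptyset)=-2D_t/(p_0p_1)$.

Fix $B$ of length $t-1$. On $W_B+x_t+\bar x_t$, consider the matrix with zero diagonal and entries $Q(i,i')=[B+i+i']_t$. It is a principal submatrix of the Hessian of the quadratic $\partial^B\prod_{s>t}(\partial_{x_s}+\partial_{\bar x_s})G$. By (L1), it has at most one positive eigenvalue.

Extend $u_B$ to a vector $w$ by $w(x_t)=\eta_B$ and $w(\bar x_t)=-\eta_B$. By (6), $Qw$ vanishes at $x_t$ and at $\bar x_t$. Thus $w$ is $Q$-orthogonal to the indicator of $\{x_t,\bar x_t\}$, on which the form equals $2c_B>0$. Therefore $0\ge w^\top Qw=q_t(B)+2c_B\eta_B^2$. Summing over histories of length $t-1$,

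$$\sum_Bc_B\,\eta_B^2\le\frac{D_t}{p_0p_1}. \tag{7}$$

**3. Sum by parts.** Let $\eta_t(X)$ be the value of $\eta$ at the first $t-1$ variables of $B_X$. Apply (6) to the full history $B_X$, multiply by $g(X)$, and sum over $X$. For $t\notin X$ we have $B_{X+t}+\bar x_t=B_X+x_t$. Hence the sum on the left side of the lemma equals

$$\sum_{t\ne e}\ \sum_{X\not\ni t}\eta_t(X)\,G(B_X+x_t)\,\{g(X+t)-g(X)\}.$$

For each $t$, the sum $\sum_{X\not\ni t}\eta_t(X)^2G(B_X+x_t)$ is the left side of (7). The Cauchy–Schwarz inequality completes the proof. $\square$

### S1.4 Proof of Theorem 1

Let $R$ be the set of root edges, and let $m=|E\cup R|=n(n+1)/2$. For an $n$-subset $S$ of $E\cup R$, let $\nu(S)=\lambda^KA(S)$ if $S$ is a spanning tree, and $\nu(S)=0$ otherwise. The posterior is $\pi\propto\mu\nu$. By (L2) and Theorem 2, both $\nu(x)=\sum_S\nu(S)\prod_{t\in S}x_t$ and $\mu^*(\bar x)$, with $k=n$, are Lorentzian.

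For a function $\phi$ on trees and a set $U$ of $n-1$ edges contained in some tree, let $\bar\phi(U)=\mathbb E_\pi\{\phi(S)\mid U\subset S\}$. Algorithm 1 is reversible and positive semidefinite, with Dirichlet form

$$\mathcal E(\phi)=\frac1n\,\mathbb E_\pi\sum_{t\in S}\{\phi(S)-\bar\phi(S-t)\}^2 .$$

**1. Compare neighboring sets.** Adding a root edge leaves $\mu$ unchanged. Adding an edge of $E$ either makes $\mu$ zero or multiplies it by $b(a+c)/\{b(a)b(c)\}$, where $a$ and $c$ are the merged sizes. By monotonicity and subadditivity, this factor lies in $[1/b(n),2]$. Hence, if $\nu(S)>0$ and $S'$ differs from $S$ by one exchange,

$$\mu(S')\le\Lambda\,\mu(S),\qquad\Lambda=2b(n). \tag{8}$$

**2. Bound the effect of one edge.** Condition on $F\subset S$, for a set $F$ of $n-k$ edges with positive probability. Let $\Omega=(E\cup R)\setminus F$. Conditioning differentiates $\nu(x)$ in the variables of $F$, and sets the variables of $F$ to zero in $\mu^*$. Both polynomials remain Lorentzian, and (8) remains valid. In this step we regard $\mu$, $\nu$ and $\pi$ as functions on $k$-subsets of $\Omega$, scaled so that $\pi=\mu\nu$ is the conditional law. Put

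$$\mathcal D_t=\mathbb E\big[1(t\in S)\{\phi(S)-\bar\phi(S-t)\}^2\big],\qquad\mathcal D=\sum_{t\in\Omega}\mathcal D_t .$$

Fix $e\in\Omega$ with $p_e=\Pr(e\in S)\in(0,1)$. Apply Lemma 1 to $G=\nu(x)\mu^*(\bar x)$. Take $g=\bar\phi$ on $(k-1)$-sets and $g=\phi$ on $k$-sets where these are defined, and $g=0$ elsewhere. Then $p_1=p_e$ and $p_0=1-p_e$. By (8), for $(k-1)$-sets $X$ avoiding $e$ and $t$,

$$G(B_X+x_t)=\nu(X+t)\,\mu(X+e)\le\Lambda\,\pi(X+t),\qquad D_t=\sum_X\nu(X+e)\,\mu(X+t)\le\Lambda\,p_e .$$

Sets $X$ of other sizes contribute nothing to the right side of the lemma. We obtain

$$\big|\mathbb E\{\bar\phi(S-e)\mid e\in S\}-\mathbb E(\phi\mid e\notin S)\big|\le\frac{\Lambda}{\sqrt{1-p_e}}\sum_{t\ne e}\sqrt{\mathcal D_t}.$$

By Cauchy–Schwarz, the first conditional mean is within $\sqrt{\mathcal D_e/p_e}$ of $\mathbb E(\phi\mid e\in S)$. Also,

$$\mathbb E(\phi\mid e\in S)-\mathbb E\phi=(1-p_e)\{\mathbb E(\phi\mid e\in S)-\mathbb E(\phi\mid e\notin S)\}.$$

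Combining these,

$$\{\mathbb E(\phi\mid e\in S)-\mathbb E\phi\}^2\le\Big(\sqrt{\mathcal D_e/p_e}+\Lambda\sum_{t\ne e}\sqrt{\mathcal D_t}\Big)^2\le\Big(\frac1{p_e}+\Lambda^2m\Big)\mathcal D .$$

The left side is zero when $p_e=1$. Since $\sum_ep_e=k$,

$$\sum_{e:\,p_e>0}\frac{p_e}{k}\,\{\mathbb E(\phi\mid e\in S)-\mathbb E\phi\}^2\le\Big(\frac mk+\Lambda^2m\Big)\mathcal D. \tag{9}$$

**3. Add up the variance.** Draw $S\sim\pi$ and reveal its edges in uniformly random order. The conditional means of $\phi$ form a martingale. When $k$ edges remain hidden, the conditional variance of the next increment is the left side of (9). Each edge of $S$ is still hidden with probability $k/n$, so the average of $\mathcal D$ over the revealed set is $k\,\mathcal E(\phi)$. Therefore, for $n\ge2$,

$$\mathrm{Var}_\pi(\phi)\le\sum_{k=1}^n(m+\Lambda^2mk)\,\mathcal E(\phi)=(mn+\Lambda^2m^2)\,\mathcal E(\phi)\le3\,b(n)^2n^4\,\mathcal E(\phi).$$

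This is the bound on the relaxation time.

**4. Bound the mixing time.** There are $(n+1)^{n-1}$ trees, and $1\le\mu\le e^n$ on each. The initial tree $S_0$ maximizes $\nu$, so $1/\pi(S_0)\le(n+1)^{n-1}e^n\le(n+1)^{2n}$. After $T$ iterations, the total variation distance is at most $\pi(S_0)^{-1/2}\exp[-T/\{3b(n)^2n^4\}]$, which gives the stated bound. For the Dirichlet process, use Proposition 1 and $b(n)^2\le n$. $\square$

### S1.5 Proof of Theorem 3

**1. Log-concavity.** Apply Theorem 2 with $k=|R|=L$, and set every variable of $R$ equal to $s/L$. A forest $F\subseteq E$ then carries the factor $\binom L{|F|}(s/L)^{|F|}$. Letting $L\to\infty$ shows that

$$\sum_{F\subseteq E}\mu(F)\,\frac{s^{|F|}}{|F|!}\prod_{t\in E\setminus F}\bar x_t$$

is Lorentzian. Multiply it by $\nu(x)$, with $\lambda=1$ and all root variables equal to $z$. Then apply $\prod_{t\in E}(\partial_{x_t}+\partial_{\bar x_t})$, and set $x_t=\bar x_t=0$ for $t\in E$. Only the terms with $F=\mathcal T\cap E$ survive. By (L1), the resulting polynomial

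$$\sum_KZ_K\,\frac{z^Ks^{n-K}}{(n-K)!}$$

is Lorentzian. By (L3), $K!\,Z_K$ is log-concave, and hence so is $Z_K$.

Let $P_K\propto\lambda^KZ_K$ be the posterior of $K$, with $P_{n+1}=0$. It is log-concave, and so unimodal. The ratio $h(K)=(K+1)P_{K+1}/P_K$ is nonincreasing in $K$. Therefore

$$\mathbb E\{K(K-1)\}=\mathbb E\{Kh(K)\}\le\mathbb EK\ \mathbb Eh(K)\le(\mathbb EK)^2,$$

which is the variance bound.

**2. Estimate $Z(\lambda)=\sum_K\lambda^KZ_K$.** For $i=0,\ldots,n$, let $b^{[i]}(j)=(1-i/n)1(j\ge1)+(i/n)b(j)$. Each $b^{[i]}$ is regular, because (4) is preserved by convex combinations. For $i=0$, the normalizing constant is a determinant, by the matrix-tree theorem.

The ratio of consecutive normalizing constants is the posterior mean, under $b^{[i]}$, of $\prod_kb^{[i+1]}(n_k)/b^{[i]}(n_k)$. This variable lies between $1$ and $\prod_k(1+n_k/n)\le e$. By Theorem 1 and Hoeffding's inequality, polynomially many independent runs estimate all $n$ ratios, and hence $Z(\lambda)$, to any inverse polynomial accuracy.

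**3. Isolate each $K$.** For $K\ge2$, put $\lambda_K=Z_{K-1}/Z_K$. By log-concavity, both $K-1$ and $K$ are posterior modes at $\lambda=\lambda_K$, so each has probability at least $1/n$.

Let $Z_K^0$ be the value of $Z_K$ for $b^{[0]}$, which is a computable coefficient of the determinant above. Since $1\le Z_K/Z_K^0\le e^n$, the number $\log\lambda_K$ is within $n$ of $\log(Z^0_{K-1}/Z^0_K)$. Place a grid of spacing $1/n$ on this interval. At some grid point, both $K-1$ and $K$ have probability at least $1/(en)$.

By sampling at each grid point, we find for every $K$ a value of $\lambda$ at which $P_K\ge1/(2en)$, and we estimate $P_K$ there. This gives $Z_K=\lambda^{-K}Z(\lambda)P_K$. To sample from (1), draw $K$ with probability proportional to the estimate of $v_KZ_K$. Then repeat independent runs of Algorithm 1 at the corresponding $\lambda$ until one returns $K$ clusters, stopping after polynomially many runs. All errors and failure probabilities can be made inverse polynomially small at polynomial cost. $\square$

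### S1.6 Proof of Theorem 4

We use the gap hardness of vertex cover in cubic graphs (Alimonti and Kann, 2000; Chlebík and Chlebíková, 2006). There is a $\delta>0$ for which the following problem is NP-hard. Given a 3-regular graph on $N$ vertices and an integer $k\le N$, distinguish the case that some vertex cover has size $k$ from the case that every vertex cover has size at least $k+\delta N$.

We show that in the first case, for large $N$, a posterior partition yields a cover of size less than $k+\delta N$ with probability at least $0.98$. Such a cover can be verified, and does not exist in the second case. A sampler with error $1/4$ would therefore give NP $=$ RP.

**1. Construct the weights.** Create an *anchor* node for each vertex. For each edge, create a *hub* node together with $N-1$ leaves of its own. Assign the weights as follows:

- weight $W$ to the root edge of each anchor;
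- weight $1$ to the edges from a hub to its leaves and to the anchors of its two endpoints;
- weight $1/W$ to all other edges, including the other root edges.

Call a tree *proper* if it uses all $N$ edges of weight $W$ and none of weight $1/W$. Proper trees have likelihood $W^N$, and all others have likelihood at most $W^{N-1}$. The number of trees, and the ratio of any two prior probabilities, are at most exponential in a polynomial of $n$. So some $W$ of polynomial bit length gives the proper trees posterior probability at least $0.99$.

A proper tree has $K=N$, and amounts to assigning each hub to one of its permitted anchors. This assignment can be read from the partition. Let $h_v\in\{0,1,2,3\}$ be the number of hubs assigned to anchor $v$.

**2. Cases (a) and (c).** Among proper trees, the posterior is proportional to $\prod_vb(1+Nh_v)$ in case (a). In case (c), it is proportional to $\prod_v(1+Nh_v)^{-1}$, and we put $\beta=-1$.

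The set $U=\{v:h_v>0\}$ is a vertex cover, and in both cases the product equals $N^{\beta|U|}e^{O(N)}$. There are $2^{3N/2}$ assignments, and one of them has $|U|\le k$. Since $\beta<0$, the probability of a proper tree with $|U|\ge k+\delta N$ is at most $e^{O(N)}N^{\beta\delta N}\to0$.

**3. Case (b).** We adapt a construction used by Lee (2017) for Nash social welfare. Add $k$ *large hubs*, each with $N^2-1$ leaves of its own. Join each large hub to its leaves and to every anchor by edges of weight $1$. Give all other new edges weight $1/W$, and choose $W$ as before.

In a proper tree, let $l_v$ count the large hubs at $v$, while $h_v$ still counts the ordinary hubs. The weight of the tree is proportional to $\prod_vb(1+Nh_v+N^2l_v)$. Let $U=\{v:l_v>0\}$, and let $x$ be the number of graph edges with no endpoint in $U$. Adding one endpoint of each such edge to $U$ gives a cover of size at most $k+x$. It remains to show that $x\ge\delta N$ is unlikely.

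Let $\kappa=\lim b(j)/j^\beta$ and $B=\kappa^NN^{2\beta k}(3N)^{\beta(N-k)}$. If $U$ is a cover of size $k$, every vertex outside $U$ can receive all three of its hubs. For large $N$, this gives $k!$ assignments, each of weight at least $2^{-N}B$.

In any assignment, $\prod_{v\in U}l_v\le2^{k-|U|}$, and at least $x/3$ vertices outside $U$ have $h_v\le2$. For large $N$, its weight is therefore at most

$$2^NB\,(6/N)^{\beta(k-|U|)}\,(2/3)^{\beta x/3}\le2^NB\,(2/3)^{\beta x/3}.$$

There are $2^{3N/2}$ assignments of the ordinary hubs, at most $2^N$ sets $U$, and at most $k!\,2^N$ maps from the large hubs onto a given $U$. The probability of a proper tree with $x\ge\delta N$ is thus at most $2^{11N/2}(2/3)^{\beta\delta N/3}$. This tends to zero when $\beta\ge\beta_1:=30/\delta$. $\square$
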